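\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=black,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\asto}{\xrightarrow[n\to\infty]{\mathrm{a.s.}}}

\title{A short proof of the strong uniform laws of large numbers
for randomly weighted sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the three strong uniform laws
of large numbers of Spencer and Miller, which cover the $m$-out-of-$n$ bootstrap
and sums with negatively orthant dependent (NOD) weights. The original proofs
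import two specialized strong laws and a Rosenthal inequality. We replace all
three by one elementary exponential bound, proved in a paragraph, and obtain
uniformity from a single sandwich inequality. The argument also strengthens the
law for H\"older continuous classes: at normalization $n^{1/p}$, moments of any
order $q>2p$ suffice, whatever the dimension and the H\"older exponent. This
threshold is sharp.
\end{abstract}

\section{Introduction}

Resampling methods such as the bootstrap \citep{efron1979} and the Bayesian
bootstrap \citep{rubin1981} replace a sample average by an average with random
weights. To analyze an estimator that optimizes such an average, one typically
needs the average to converge uniformly in the parameter.

Uniform convergence in probability goes back to \citet{gine1990} for the standard
bootstrap. Exchangeable weights are treated by \citet[Section 3.6]{vaart1996},
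and general nonnegative weights by \citet{varron2016}. Further uniform laws for
i.i.d., normalized i.i.d., and multinomial weights appear in
\citet[Section 10.2]{kosorok2008}. The closest work to ours is that of
\citet{spencer2022}, who proved three almost sure uniform laws: one for the
$m$-out-of-$n$ bootstrap, and two for negatively orthant dependent (NOD) weights,
which may be signed and need not share a distribution.

Their proofs, the only ones we know of, combine covering arguments with three
outside results: the bootstrap strong law of \citet{arenal1996}, the
Marcinkiewicz--Zygmund law for randomly weighted sums of \citet{chen2019}, and
the Rosenthal inequality of \citet{asadian2006}.

In this article, we prove all three laws without these results. The idea is to
work on the event that no single summand is large. One event serves every
parameter value, and almost surely it occurs for all large $n$. On this event, a
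Chernoff bound with parameter of order $\log n$ makes deviation probabilities
smaller than any prescribed power of $1/n$. The bound is centered at the true
means, so there are no truncated means or remainder sums to estimate. It also
handles polynomially many functions as easily as one. As a result, the third law,
which originally needed a separate argument, follows in a few lines and under
weaker assumptions. Beyond basic integration theory, the proofs use only Markov's
inequality, the Borel--Cantelli lemma and, for the multinomial case alone, the
classical i.i.d.\ strong law.

Section~\ref{section:results} states the theorems and identifies the sources of
our tools. Section~\ref{section:examples} illustrates the weaker moment
assumption and shows that it is sharp. Section~\ref{section:proofs} contains the
proofs.

\section{Main results}
\label{section:results}

Theorems~\ref{theorem:1} and \ref{theorem:2} below are the correspondingly
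numbered theorems of \citet{spencer2022}, and Theorem~\ref{theorem:3} strengthens
their third theorem. Throughout, the data $X_1,X_2,\ldots\in\R^u$ are i.i.d., and
for each $n$ the weight vector $(W_{n1},\ldots,W_{nn})\in\R^n$ is independent of
the data sequence. The original statements also take the weight vectors to be
independent across $n$, which we do not need.

\begin{condition}
\label{condition:class}
$(\Theta,d)$ is a compact metric space, and $H:\Theta\times\R^u\to\R$ is
continuous in its first argument and measurable in its second.
\end{condition}

We write $F(x):=\sup_{\theta\in\Theta}|H(\theta,x)|$ for the envelope, and
$N(\rho)$ for the least number of open balls of radius $\rho$ in $\Theta$ that
cover $\Theta$.

\begin{theorem}
\label{theorem:1}
Assume Condition~\ref{condition:class}, and let
$(W_{n1},\ldots,W_{nn})\sim\mathrm{Multinomial}(m_n,(1/n,\ldots,1/n))$ for
positive integers $m_n$. If $n^{1-\delta}\log(n)/m_n\to0$ and
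$\E(F(X_1)^{1/(1-\delta)})<\infty$ for some $\delta\in[0,1)$, then
\begin{align}
\sup_{\theta\in\Theta}\bigg|\frac{1}{m_n}\sum_{j=1}^n W_{nj}H(\theta,X_j)
-\E(H(\theta,X_1))\bigg|\asto0.
\end{align}
\end{theorem}

The other two theorems constrain the weights only through their moments and the
following form of negative dependence \citep{lehmann1966,joag1983}.

\begin{definition}
\label{definition:nod}
Real random variables $V_1,\ldots,V_m$ are \emph{negatively orthant dependent
(NOD)} if, for all $x_1,\ldots,x_m\in\R$,
\begin{align*}
\PP\Big(\bigcap_{j}\{V_j\le x_j\}\Big)\le\prod_{j}\PP(V_j\le x_j)
\quad\text{and}\quad
\PP\Big(\bigcap_{j}\{V_j>x_j\}\Big)\le\prod_{j}\PP(V_j>x_j).
\end{align*}
\end{definition}

\begin{condition}
\label{condition:weights}
The exponents $p\in[1,2)$, $\alpha>2p$, and $\beta$ satisfy
$1/\alpha+1/\beta=1/p$. The weights $W_{n1},\ldots,W_{nn}$ are NOD for each $n$,
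and $\sum_{j=1}^n\E(|W_{nj}|^\alpha)=O(n)$.
\end{condition}

These relations imply $1\le p<\beta<2p<\alpha$.

\begin{theorem}
\label{theorem:2}
Assume Conditions~\ref{condition:class} and \ref{condition:weights}. If
$\E(F(X_1)^\beta)<\infty$ and $\sum_{j=1}^n\E(|W_{nj}|)=O(n^{1/p})$, then
\begin{align}
\label{equation:ulln}
\sup_{\theta\in\Theta}\bigg|\frac{1}{n^{1/p}}\sum_{j=1}^n
\Big(W_{nj}H(\theta,X_j)-\E(W_{nj}H(\theta,X_j))\Big)\bigg|\asto0.
\end{align}
\end{theorem}

The bound on $\sum_j\E(|W_{nj}|)$ can be traded for regularity of $H$ and
$\Theta$.

\begin{condition}
\label{condition:regular}
There are constants $a,M,\rho_0,c,D>0$ such that
\begin{itemize}
\item[(i)] $|H(\theta,x)-H(\theta',x)|\le M d(\theta,\theta')^a$ for every $x$
whenever $d(\theta,\theta')<\rho_0$, and
\item[(ii)] $N(\rho)\le c\rho^{-D}$ for all sufficiently small $\rho>0$.
\end{itemize}
\end{condition}

\begin{theorem}
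\label{theorem:3}
Assume Conditions~\ref{condition:class}, \ref{condition:weights}, and
\ref{condition:regular}. If $\E(|H(\theta,X_1)|^\beta)<\infty$ for each
$\theta\in\Theta$, then Equation~\ref{equation:ulln} holds.
\end{theorem}

Since $\beta<\alpha$, taking $\alpha=q$ shows that the moment assumptions of
Theorem~\ref{theorem:3} are met whenever
\begin{align}
\label{equation:q}
\sup_{\theta\in\Theta}\E(|H(\theta,X_1)|^q)<\infty
\quad\text{and}\quad
\sum_{j=1}^n\E(|W_{nj}|^q)=O(n)
\end{align}
for some $q>2p$. \citet[Theorem 3]{spencer2022} assume $p\in(1,2)$ and
Equation~\ref{equation:q} with
\begin{align}
\label{equation:old}
q>\frac{(1-1/p)D/a+1}{1/p-1/2}.
\end{align}
The right-hand side exceeds $2p/(2-p)$, and hence $2p$, so their theorem is a
special case.

The tools we combine are classical. Lemma~\ref{lemma:exp} is a variant of the
truncated exponential bound of \citet{fuk1971}, whose method is known to extend
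to NOD variables \citep[see][]{asadian2006}. Treating the largest summand
separately is familiar from complete convergence theorems for arrays
\citep{kruglov2006,chen2008}. The relation between the exponents, and truncation
at $n^{1/\beta}$, come from the literature on weighted strong laws
\citep{bai2000,chen2019}. Lemma~\ref{lemma:bracket} is the bracketing argument of
\citet{blum1955} and \citet{dehardt1971}, which \citet{varron2016} applied to
random weights. Conditioning on the data, as we do for Theorem~\ref{theorem:1},
is standard for bootstrap means \citep[see][]{csorgo2003}. Finally, we follow
\citet{spencer2022} in splitting into positive and negative parts and in letting
the cover depend on $n$ for Theorem~\ref{theorem:3}.

\section{Examples of weighting schemes}
\label{section:examples}

The standard bootstrap, the Bayesian bootstrap with weights scaled to sum to $n$,
and sampling without replacement all have NOD weights \citep{joag1983}. These
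satisfy, respectively, $\E(e^{W_{nj}})\le e^{e-1}$,
$\PP(W_{nj}>x)\le e^{-x/2}$ for $n\ge2$, and $W_{nj}\in\{0,1\}$. Thus $\alpha$
may be taken arbitrarily large, and Theorem~\ref{theorem:3} needs only a moment
of some order $\beta>p$ for the variables $H(\theta,X_1)$. For instance, when
$p=3/2$, $D=10$, and $a=1$, any order above $3/2$ suffices for these schemes,
whereas Equation~\ref{equation:old} requires an order above $26$.

For general NOD weights, the requirement $q>2p$ in Equation~\ref{equation:q}
cannot be relaxed. Let $\Theta$ be a single point and $H\equiv1$. Take
independent $\xi_n\sim\mathrm{Bernoulli}(1/n)$, and set $W_{n1}=n^{1/p}\xi_n$ and
$W_{nj}=0$ for $j\ge2$. These weights are independent, with
$\sum_j\E(W_{nj}^{2p})=n$ and $\sum_j\E(W_{nj})\le1$. However, the left-hand side
of Equation~\ref{equation:ulln} is $|\xi_n-1/n|$, and almost surely $\xi_n=1$
infinitely often, by the second Borel--Cantelli lemma. Hence
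Theorems~\ref{theorem:2} and \ref{theorem:3} both fail at $\alpha=\beta=2p$.

\section{Proofs}
\label{section:proofs}

We first verify three standard facts.
\begin{itemize}
\item[(a)] \emph{If $V_1,\ldots,V_m$ are NOD and $\phi_1,\ldots,\phi_m$ are all
nondecreasing or all nonincreasing, then $\phi_1(V_1),\ldots,\phi_m(V_m)$ are
NOD.} The sets $\{v:\phi_j(v)>s_j\}$ are half-lines pointing the same way (open
or closed, possibly $\emptyset$ or $\R$), and so are their complements. The
inequalities of Definition~\ref{definition:nod} extend to such sets by taking
limits in the $x_j$.

\item[(b)] \emph{If $V_1,\ldots,V_m\ge0$ are NOD, then
$\E(\prod_jV_j)\le\prod_j\E(V_j)$.} This is the second inequality of
Definition~\ref{definition:nod}, integrated over $[0,\infty)^m$.

\item[(c)] \emph{If $Z_1,Z_2,\ldots\ge0$ are i.i.d.\ and $\E(Z_1^\beta)<\infty$,
then almost surely $\max_{j\le n}Z_j^\beta\le n$ for all large $n$.} Since
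$\sum_j\PP(Z_j^\beta>j)\le\E(Z_1^\beta)$, almost surely $Z_j^\beta\le j$ with
finitely many exceptions, and $n$ eventually exceeds the exceptional values.
\end{itemize}

The following bound drives all three proofs.

\begin{lemma}
\label{lemma:exp}
Let $Y_j=V_jZ_j$, where $V_1,\ldots,V_m\ge0$ are NOD, $Z_1,\ldots,Z_m\ge0$ are
independent, and the two vectors are independent of each other. Suppose
$\sum_j\E(Y_j^r)\le v<\infty$ for some $r\in[1,2]$. Then for all
$\varepsilon,t,\tau>0$,
\begin{align*}
\PP\bigg(\Big|\sum_{j=1}^m\big(Y_j-\E(Y_j)\big)\Big|>\varepsilon,\;
\max_{j\le m}Y_j\le\tau\bigg)
\le2\exp\big(-t\varepsilon+t^re^{t\tau}v\big).
\end{align*}
\end{lemma}

\begin{proof}
For all $x\in\R$ and $b>0$,
\begin{align}
\label{equation:elementary}
e^{\min\{x,b\}}\le1+x+e^b|x|^r,
\end{align}
because the right-hand side is at least $1$ when $x<-1$, at least
$1+x+x^2\ge e^x$ when $|x|\le1$, and at least $e^b$ when $x>1$. Fix a sign
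$\sigma\in\{-1,1\}$ and consider the monotone function
$\phi(y):=e^{\min\{\sigma ty,\,t\tau\}}$. Applying (a) and (b) with the $Z_j$
held fixed, and then averaging over the independent $Z_j$, gives the first
inequality in
\begin{align*}
\E\Big(\prod_j\phi(Y_j)\Big)\le\prod_j\E(\phi(Y_j))
\le\exp\Big(\sigma t\sum_j\E(Y_j)+t^re^{t\tau}v\Big).
\end{align*}
The second follows from Equation~\ref{equation:elementary} and $1+y\le e^y$. On
the event $\max_jY_j\le\tau$, we have $\prod_j\phi(Y_j)=\exp(\sigma t\sum_jY_j)$.
Now apply Markov's inequality to $\prod_j\phi(Y_j)$ and add the bounds for the
two signs.
\end{proof}

\emph{From now on we assume that $H\ge0$ and $W_{nj}\ge0$.} This loses no
generality, since the centered sums are bilinear in $H$ and the weights. Indeed,
the positive and negative parts of $H$ inherit every assumption made on $H$, and
by (a), those of the weights inherit the assumptions of
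Theorems~\ref{theorem:2} and \ref{theorem:3}. Multinomial weights are already
nonnegative.

Put $w_{nj}:=W_{nj}/m_n$ for Theorem~\ref{theorem:1} and
$w_{nj}:=W_{nj}/n^{1/p}$ otherwise, and define
\begin{align*}
A_n:=\sum_{j=1}^n\E(w_{nj}),\qquad
S_n(f):=\sum_{j=1}^nw_{nj}f(X_j)-A_n\E(f(X_1)).
\end{align*}
Each theorem asserts that
$\Delta_n:=\sup_{\theta\in\Theta}|S_n(H(\theta,\cdot))|\to0$ almost surely. The
next lemma replaces this supremum by a finite maximum. Suprema and infima over
parameters are measurable throughout, since by continuity they can be taken over
countable dense sets.

\begin{lemma}
\label{lemma:bracket}
Assume Condition~\ref{condition:class} and $\E(F(X_1))<\infty$, and let
\begin{align*}
\omega(\rho):=\E\Big(\sup_{d(\theta,\theta')<2\rho}
|H(\theta,X_1)-H(\theta',X_1)|\Big).
\end{align*}
Then $\omega(\rho)\to0$ as $\rho\to0$. For each $\rho>0$, there is a set
$\mathcal{F}_\rho$ of at most $2N(\rho)$ measurable functions $f$ with
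$0\le f\le F$ such that, for all $n$,
\begin{align}
\label{equation:bracket}
\Delta_n\le\max_{f\in\mathcal{F}_\rho}|S_n(f)|+A_n\,\omega(\rho).
\end{align}
\end{lemma}

\begin{proof}
Each $H(\cdot,x)$ is uniformly continuous, so $\omega(\rho)\to0$ by dominated
convergence. Cover $\Theta$ by $N(\rho)$ balls $B$ of radius $\rho$, and let
$\mathcal{F}_\rho$ consist of the functions
$L_B:=\inf_{\theta\in B}H(\theta,\cdot)$ and
$U_B:=\sup_{\theta\in B}H(\theta,\cdot)$. The weights are nonnegative and
$\E(U_B(X_1)-L_B(X_1))\le\omega(\rho)$, so for $\theta\in B$,
\[
S_n(L_B)-A_n\omega(\rho)\le S_n(H(\theta,\cdot))\le S_n(U_B)+A_n\omega(\rho).
\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{theorem:1}}]
Here $A_n=1$. By Lemma~\ref{lemma:bracket} with $\rho=1,1/2,1/3,\ldots$, it
suffices to show that $S_n(f)\to0$ almost surely for each measurable $f$ with
$0\le f\le F$. Condition on the data. By the i.i.d.\ strong law and (c), we may
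assume that $\bar f_n:=n^{-1}\sum_{j\le n}f(X_j)\to\E(f(X_1))$ and that
$\max_{j\le n}f(X_j)\le n^{1-\delta}$ for all large $n$.

Conditionally, $\sum_jw_{nj}f(X_j)$ is distributed as a sum of $m_n$ independent
uniform draws from the list $f(X_1)/m_n,\ldots,f(X_n)/m_n$, and its mean is
$\bar f_n$. For large $n$, each draw is at most $\tau_n:=n^{1-\delta}/m_n$, so
the second moments of the draws add up to at most $\tau_n\bar f_n$. Given
$\varepsilon>0$, let $t_n:=(4/\varepsilon)\log n$, so that $t_n\tau_n\to0$ by
assumption. Lemma~\ref{lemma:exp} with $V_j=1$ and $r=2$ yields
\begin{align*}
\PP\bigg(\Big|\sum_{j=1}^nw_{nj}f(X_j)-\bar f_n\Big|>\varepsilon
\;\bigg|\;X_1,X_2,\ldots\bigg)
\le2\exp\Big(-t_n\big(\varepsilon-t_n\tau_ne^{t_n\tau_n}\bar f_n\big)\Big)
\le\frac{2}{n^2}
\end{align*}
for all large $n$. By the Borel--Cantelli lemma, applied conditionally,
$\limsup_n|S_n(f)|\le\varepsilon$ almost surely. Let $\varepsilon\to0$ along a
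sequence.
\end{proof}

For NOD weights, we control the maximum in Equation~\ref{equation:bracket} even
when the number of functions grows polynomially.

\begin{lemma}
\label{lemma:finite}
Assume Condition~\ref{condition:weights} and $\E(F(X_1)^\beta)<\infty$. Let
$k\ge0$, and let $\mathcal{G}_n$ be nonrandom finite sets of measurable functions
$f$ with $0\le f\le F$, such that $|\mathcal{G}_n|=O(n^k)$. Then
$\max_{f\in\mathcal{G}_n}|S_n(f)|\to0$ almost surely.
\end{lemma}

\begin{proof}
Write $Z_j:=F(X_j)$, and choose $C$ with $\sum_j\E(W_{nj}^\alpha)\le Cn$. We
first show that the largest summand vanishes:
\begin{align}
\label{equation:max}
T_n:=\max_{j\le n}w_{nj}Z_j\asto0.
\end{align}
Let $s:=\alpha/p-1=\alpha/\beta>1$, so that $\sum_j\E(w_{nj}^\alpha)\le Cn^{-s}$.
Comparison with an integral gives
$\sum_{n\ge x}n^{-s}\le\frac{s}{s-1}x^{1-s}$ for all $x>0$. Since the weights are
independent of the data,
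\begin{align*}
\E\bigg(\sum_{n=1}^\infty\sum_{j=1}^n(w_{nj}Z_j)^\alpha\,
\mathbf{1}(Z_j^\beta\le n)\bigg)
\le C\,\E\bigg(Z_1^\alpha\sum_{n=1}^\infty n^{-s}\,
\mathbf{1}(Z_1^\beta\le n)\bigg)
\le\frac{Cs}{s-1}\,\E(Z_1^\beta)<\infty.
\end{align*}
Hence the sum over $j$ on the left tends to $0$ almost surely. By (c), its
indicators all equal $1$ for large $n$, which proves Equation~\ref{equation:max}.

Next, let $r:=\min\{\beta,2\}$ and $\gamma:=r/p-1>0$. Since
$W_{nj}^r\le1+W_{nj}^\alpha$, every $f\in\mathcal{G}_n$ satisfies
\begin{align*}
\sum_{j=1}^n\E\big((w_{nj}f(X_j))^r\big)\le(1+C)\,\E(Z_1^r)\,n^{-\gamma}=:v_n.
\end{align*}
Given $\varepsilon>0$, set $\lambda:=(k+2)/\varepsilon$, $t_n:=\lambda\log n$,
and $\tau:=\gamma/(2\lambda)$. Then $e^{-t_n\varepsilon}=n^{-k-2}$ and
$t_n^re^{t_n\tau}v_n=O(n^{-\gamma/2}(\log n)^r)\to0$. If $T_n\le\tau$, then
$w_{nj}f(X_j)\le\tau$ for all $j\le n$ and all $f\in\mathcal{G}_n$. Therefore,
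Lemma~\ref{lemma:exp} with $Y_j=w_{nj}f(X_j)$ and a union bound give
\begin{align*}
\PP\Big(\max_{f\in\mathcal{G}_n}|S_n(f)|>\varepsilon,\;T_n\le\tau\Big)
\le2\,|\mathcal{G}_n|\,n^{-k-2}e^{o(1)}=O(n^{-2}).
\end{align*}
By the Borel--Cantelli lemma, almost surely only finitely many of these events
occur. Since $\tau$ does not depend on $n$, Equation~\ref{equation:max} shows
that $T_n\le\tau$ eventually. Thus
$\limsup_n\max_{f\in\mathcal{G}_n}|S_n(f)|\le\varepsilon$ almost surely. Let
$\varepsilon\to0$ along a sequence.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{theorem:2}}]
By assumption, $A:=\sup_nA_n<\infty$. For fixed $\rho>0$,
Equation~\ref{equation:bracket} and Lemma~\ref{lemma:finite} with
$\mathcal{G}_n=\mathcal{F}_\rho$ give $\limsup_n\Delta_n\le A\,\omega(\rho)$
almost surely. Let $\rho\to0$ along a sequence.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{theorem:3}}]
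Cover $\Theta$ by finitely many balls of radius $\rho_0$, with centers
$\theta_i$. Then $F\le\max_iH(\theta_i,\cdot)+M\rho_0^a$, so
$\E(F(X_1)^\beta)<\infty$. Apply Equation~\ref{equation:bracket} with
$\rho=\rho_n:=n^{-1/a}$. By Condition~\ref{condition:regular},
$|\mathcal{F}_{\rho_n}|=O(n^{D/a})$ and $\omega(\rho_n)=O(1/n)$. The first term
on the right-hand side therefore tends to $0$ almost surely, by
Lemma~\ref{lemma:finite}. The second is $O(n^{-1/p})$, because
$A_n\le n^{-1/p}\sum_j(1+\E(W_{nj}^\alpha))=O(n^{1-1/p})$.
\end{proof}

\end{document}
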